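# Bin Packing with Size-Proportional Migration Costs: the Optimal Additive Error Is Θ(log² n) unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consolidating virtual machines means repacking $n$ items so as to minimize the number of bins plus the cost of the migrations. Mann gave constant-factor approximations for two one-dimensional models of this task and left their inapproximability open. Suppose that migrating an item of size $s$ costs $\beta s$, for any fixed $\beta>0$. We show that the best additive error achievable in polynomial time is $\Theta(\log^2 n)$, unless $P=NP$. Unconditionally, the configuration LP has worst-case additive gap $\Theta(\log^2 n)$, whereas for ordinary bin packing the gap is $O(\log n)$. If instead every migration costs a fixed $\alpha\in(0,1)$, a randomized algorithm achieves error $O(\log n)$. For $\alpha\le 1/48$ this is optimal, unless $NP=RP$.

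**Keywords:** Virtual machine, migration, bin packing, additive approximation, integrality gap, discrepancy

## 1 Introduction

A data center saves energy by running its virtual machines (VMs) on few physical machines and switching off the others. The operator rarely starts from empty machines. The VMs are already running somewhere, and moving them takes time and bandwidth. The gain from switching off a machine therefore has to be weighed against the migrations needed to empty it.

Mann [10] formalized this as bin packing with an initial packing and a charge for each moved item. In his first model the charge is a constant $\alpha$, and in his second model it is $\beta$ times the size of the item. He proved the approximation ratio $1/\alpha$ for the first model with $0<\alpha<1$, and the asymptotic ratio $1+\beta+\varepsilon$ for the second. For both models, he listed negative results as open. To our knowledge, these bounds have not been improved. Movement costs also occur in reoptimization [15] and in fully dynamic bin packing [3], where they are measured separately from the quality of the solution.

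In this paper, we determine how far the two guarantees can be improved. Both asymptotic ratios can be lowered to 1, so the real question is the additive error. For the second model we prove matching bounds of order $\log^2 n$, the lower bound assuming $P\ne NP$. This is the error that Karmarkar and Karp [9] achieved for ordinary bin packing, and that Hoberg and Rothvoss [7] later reduced to $O(\log n)$ with a randomized algorithm. Their improvement thus does not survive any fixed positive charge on the migrated volume, unless $NP=RP$. We also show that it does survive a fixed charge per migration.

## 2 Preliminaries

We are given a set $I$ of $n$ items with rational sizes $s_i\in(0,1]$, packed into non-empty bins $B_1,\dots,B_m$ of capacity 1. Item $i$ has a rational migration cost $c_i\ge0$. A solution is a new packing into these bins. Its cost is the number of non-empty bins plus the total migration cost of the items that changed their bin. The other items are said to be *kept*.

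The first model has $c_i=\alpha$ and the second has $c_i=\beta s_i$, with rational constants $\alpha$ and $\beta$. We write $s(C)$ and $c(C)$ for sums over a set $C$. Logarithms are binary.

Doing nothing costs $m$, so $OPT\le m\le n$. It does no harm to allow initially empty *spare* bins. Indeed, a solution with more than $m$ non-empty bins is worse than doing nothing. In any other solution, the contents of each spare bin can be put into an emptied original bin at no extra cost.

We use one deep result on ordinary bin packing. Let $OPT_f$ be the value of the Gilmore–Gomory LP, that is, the least total weight of multisets of sizes, each fitting into a bin, that cover every size as often as it occurs. Then a packing with $OPT_f+O(\log(OPT_f+2))$ bins can be found by a randomized algorithm in expected polynomial time [7].

Lower bounds for ordinary bin packing are recent. Every constant additive error is NP-hard [12], and so is an error of order $\log^* OPT$ [1]. The LP has gap $\Omega(\sqrt{\log n/\log\log n})$ [13].

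The earlier work closest to ours is that of Eisenbrand, Pálvölgyi and Rothvoß [2]. They repeated the high-discrepancy permutations of Newman, Neiman and Nikolov [11] at logarithmically many size scales. This gave an $\Omega(\log^2 n)$ barrier for a restricted class of rounding algorithms. By [7], the barrier can be circumvented, for instance by letting several small items take the place of a larger one. We borrow the use of many scales from [2], and use migration costs to make the barrier hold against all packings.

## 3 Approximability of packing with migration costs

We first construct a system of equations whose partial sums are hard to balance. We then turn it into a packing instance, give a matching algorithm, and finally treat the first model.

### 3.1 A hard system of equations

In the problem X3C, we are given $\nu$ three-element subsets of a universe. The question is whether some of them cover every element exactly once. It is NP-complete even if every element lies in at least one and at most three of the sets [5], which we assume.

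The *error* of an equation is its left side minus its right side. For a sequence of $R$ equations and an assignment $x$, let $P_x(p)$ be the sum of the errors of the first $p$ equations, for $0\le p\le R$.

The next proof collects errors along an adaptively chosen path in a tree. This idea comes from [11] and its analysis by Franks [4]. Related tree arguments appear in [12, 13].

**Lemma 1** *Given an X3C instance and an integer $L\ge1$, one can construct in time polynomial in $\nu$ and $2^L$ a sequence of equations*
$$\sum_{v=1}^N a_{pv}x_v=b_p\qquad(1\le p\le R)$$
*with non-negative integer data and non-zero left sides, such that $N$ is even, $N\le2\nu6^L$, and the following hold.*

*(a) $\sum_p a_{pv}=12$ for every $v$, and $\sum_p b_p=6N$. In particular, $R\le 12N$, and every solution has $\sum_v x_v=N/2$.*

*(b) If there is an exact cover, the system has a solution in $\{0,1\}^N$. If every element lies in exactly three sets, it has a solution in $[0,1]^N$.*

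*(c) If there is no exact cover, every $x\in\{0,1\}^N$ satisfies $\max P_x-\min P_x\ge D$, where $D=L/64$.*

PROOF: For each set $A$ of the instance, we build the following tree. Its root $r_A$ has weight 0. A node $u$ of weight less than $L$ is *inner*. It has one child for each pair $(i,\epsilon)\in\{1,\dots,L\}\times\{-1,1\}$, whose weight exceeds that of $u$ by $i$. The edge to this child has *sign* $\epsilon$. All other nodes are leaves. For $1\le k<L$ there are $2\cdot3^{k-1}$ nodes of weight $k$, so the tree has $3^{L-1}$ inner nodes. Number them $u_1=r_A,u_2,\dots$.

Each inner node $u$ gets blocks $0,\dots,L$ of new variables. Block $i$ has $2^i$ variables, whose sum is denoted by $Z_{u,i}$. There are three kinds of equations:
$$2Z_{u,i-1}+Z_{u,i}=2^i\qquad\text{for each inner node }u\text{ and }1\le i\le L,\tag{1}$$
$$Z_{u_h,L}+Z_{u_{h+1},L}=2^L\qquad\text{for consecutive inner nodes of a tree},\tag{2}$$
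$$\sum_{A\ni e}Z_{r_A,L}=2^L\qquad\text{for each element }e.\tag{3}$$

Attach equation (1) for $(u,i)$ to both edges $(i,\pm1)$ leaving $u$. For each tree, fix a depth-first search. For each sign, form two lists of the equations on the edges of that sign: one in the order in which the search enters the edges, and one in the order in which it leaves them. Form two more lists from the equations (2) of the tree, for odd $h$ and for even $h$, both in increasing order. Concatenate all lists and append the equations (3).

Each equation (1) occurs four times. Hence a variable has total coefficient at most 12 if it is in a block $i<L$, and at most $4+2+3$ if it is in block $L$.

To obtain (a), give each variable $x_v$ a twin $\bar x_v$. For each equation $a\cdot x=b$ listed so far, append $a\cdot\bar x=a\cdot\mathbf 1-b$, whose right side is non-negative. Then append copies of $x_v+\bar x_v=1$ until both variables have total coefficient 12. The right sides now sum to 12 per pair of twins, which is $6N$.

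For (b), take numbers $\xi_A\in[0,1]$ with $\sum_{A\ni e}\xi_A=1$ for all $e$. In the first case they indicate the exact cover, and in the second case they all equal $1/3$. In the tree of $A$, set the variables of block $i$ of $u_h$ to $\xi_A$ if $(h-1)+(L-i)$ is even, and to $1-\xi_A$ otherwise. Set $\bar x_v=1-x_v$. Then all equations hold.

For (c), assume that a 0/1 assignment has $\max P_x-\min P_x<D$. Then the errors of any run of consecutive equations sum to less than $D$ in absolute value. Let $\rho_{u,i}$ be the distance of $Z_{u,i}/2^i$ from $\{0,1\}$. We claim that $\rho_{r_A,L}<1/4$ for every $A$.

Suppose that this fails for some $A$, and consider its tree. Put $Y_h=Z_{u_h,L}-2^{L-1}$. The error of (2) is $Y_h+Y_{h+1}$, so the alternating sum of the first $h-1$ such errors is $Y_1+(-1)^hY_h$. This sum is the difference of two runs, and hence $\big||Y_h|-|Y_1|\big|<2D$. Since $\rho_{u_h,L}=1/2-|Y_h|/2^L$, every inner node $u$ satisfies
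$$\rho_{u,L}\ge1/4-2D/2^L\ge1/8 .$$

Let $e_{u,i}$ be the error of (1). Dividing (1) by $2^i$ gives $|\rho_{u,i}-\rho_{u,i-1}|\le2^{-i}|e_{u,i}|$. Moreover $\rho_{u,0}=0$, because block 0 is a single 0/1 variable. Therefore $\sum_i2^{-i}|e_{u,i}|\ge1/8$. As $\sum_i i2^{-i}<2$, some $i$ has $|e_{u,i}|\ge i/16$.

Start at the root and always follow the edge $(i,\epsilon)$ with such an $i$ and with $\epsilon$ equal to the sign of $e_{u,i}$. We reach a leaf, whose weight is at least $L$. So the sum of $\epsilon\, e_{u,i}$ along the path is at least $L/16=4D$.

On the other hand, when the search visits this leaf, the path consists exactly of the edges that have been entered and not yet left. For each sign, the errors on the path therefore sum to the difference of two runs. Hence the sum of $\epsilon\, e_{u,i}$ is less than $4D$. This contradiction proves the claim.

Round each $Z_{r_A,L}/2^L$ to the nearest $\xi_A\in\{0,1\}$. Each equation (3) has error less than $D$ in absolute value, so
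$$\Big|\sum_{A\ni e}\xi_A-1\Big|<3/4+D/2^L<1.$$
Thus $\xi$ is an exact cover. □

### 3.2 Migration cost proportional to size

We represent a variable by a bin, which is emptied if the variable is 1. The released items are meant to fill holes in other bins. Unbalanced partial sums force them into holes that are too large, and this wastes volume $\Omega(L)$ at each of $L$ size scales.

The main difficulty is that smaller items might fill the wasted space. To prevent this, we make bins with smaller items slightly more expensive to empty.

**Theorem 2** *For every fixed $\beta>0$ there is a $\gamma>0$ such that no polynomial-time algorithm for the second model guarantees cost at most $OPT+\gamma\log^2n$, unless $P=NP$.*

PROOF: Take the system of Lemma 1, with any $L\ge\max\{1,\log\nu\}$.

*Parameters.* For each *level* $\ell=1,\dots,L$, let
$$\lambda=\frac1{4\lceil\beta\rceil},\qquad f=\frac{\lambda^2}{L},\qquad \sigma_\ell=\frac{f}{36\cdot2^\ell},\qquad t_\ell=\frac{2^\ell L}{\lambda}.$$
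Then $\lambda\le1/4$, $\beta\lambda\le1/4$ and $t_\ell\sigma_\ell=\lambda/36$. Further, let
$$W=2\left\lceil\frac{2L^2+3L^3/(\beta\lambda)}{\sigma_L}\right\rceil,\qquad Q=2WR,\qquad N_0=WN/2 .$$

Each level has *positions* $q=1,\dots,Q$. Position $q$ of level $\ell$ stands for the size $\sigma_\ell\,(1+q/(Q+1))$, which lies in $(\sigma_\ell,2\sigma_\ell)$.

Each level holds $W$ copies of the system, numbered $k=0,\dots,W-1$. Equation $p$ of copy $k$ owns the two positions $kR+p$ and $Q+1-kR-p$. Their sizes sum to $3\sigma_\ell$, and every position has exactly one owner.

*The instance.* There are three kinds of initial bins.

- For each level $\ell$, copy $k$ and variable $v$ there is a *source*. For each $p$, it contains $t_\ell a_{pv}$ *tiny* items of each of the two sizes owned by equation $p$ of this copy. These items have total size $12\cdot t_\ell\cdot3\sigma_\ell=\lambda$. The source also contains $\ell$ *fillers* of size $f$.
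- For each size $s$ owned by an equation $p$ on a level $\ell$, there are $t_\ell b_p$ bins containing a single *big* item of size $1-s$.
- Further fillers lie alone in their bins, so that there are $LN_0(1-\lambda)/f$ fillers in total. This is possible because the sources contain at most $2L^2N_0$ fillers, and $(1-\lambda)/f$ is an integer of at least $12L$.

The room of size $s$ next to a big item, in whichever bin this item lies, is called its *hole*. It has the level and position of $s$. No big item or filler fits into a hole. A hole of level $\ell$ can take only tiny items of levels at least $\ell$, and at most one of level $\ell$.

By Lemma 1(a), the holes of one level have total size $\lambda N_0$. Each level has $2N_0$ sources. If $H$ is the number of big items, the total size of all items is therefore
$$S=(H-\lambda LN_0)+2\lambda LN_0+(1-\lambda)LN_0=H+LN_0 .$$
Let $S_{\rm big}$ be the total size of the big items, and put
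$$K^*=S_{\rm big}+N_0\sum_{\ell}(\lambda+\ell f),\qquad C^*=S+\beta(S-K^*).$$

*The case of an exact cover.* Take a 0/1 solution $x$ of the system. In every copy, empty the sources with $x_v=1$. Their tiny items fill the holes exactly. On each level $N_0$ sources remain, and the fillers from all other bins fill them completely. This solution uses $S$ bins and keeps volume $K^*$, so $OPT\le C^*$.

*The case of no exact cover.* We show that every solution costs at least $C^*+\lambda L^2/36864$. Consider a solution of cost $C^*+\Delta$. We may assume $\Delta\le L^2$. Let it use $S+w$ bins, so that $w\ge0$ is the total free space in them.

Call a source *open* if its bin ends up non-empty and without a big item, and *closed* otherwise. We use the following notation.

- $N_0+\delta_\ell$ is the number of open sources of level $\ell$, and $U_\ell=\sum_{h\ge\ell}\delta_h$.
- $u$ is the number of non-empty bins that neither contain a big item nor are open sources. Thus $\sum_\ell\delta_\ell=w-u$.
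- $E$ is the total size of the tiny items that left open sources.
- $V_\ell$ is the total size of the tiny items from closed sources of level $\ell$ that are not in a hole of level $\ell$, and $V=\sum_\ell V_\ell$.

The items counted in $E$ and $V$ are called *stray*.

*Step 1: the stray items have small total size.* A bin containing a big item keeps at most the size of that item. Indeed, either it keeps just that item, or everything it keeps lies in the hole. Each of the $u$ other bins keeps at most $f\le\lambda$. Since $\sum_\ell\ell\delta_\ell=\sum_\ell U_\ell$, the kept volume $K$ satisfies
$$K-K^*\le\sum_\ell\delta_\ell(\lambda+\ell f)-E+uf\le\lambda w+f\sum_\ell U_\ell-E.\tag{4}$$

The holes of levels at least $\ell$ have total size $\lambda N_0(L-\ell+1)$. The tiny items of the closed sources of these levels have total size $\lambda N_0(L-\ell+1)-\lambda U_\ell$, and at least $V_\ell$ of this lies outside those holes. Open sources supply at most $E$. The unfilled part of those holes is at most $w$, so
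$$\lambda U_\ell+V_\ell-E\le w.$$
Summing over $\ell$ and multiplying by $\lambda/L$ gives $f\sum_\ell U_\ell\le\lambda(w+E)-\lambda V/L$. With (4), we obtain
$$K-K^*\le2\lambda w-(1-\lambda)E-\lambda V/L.$$
Since $\Delta=w+\beta(K^*-K)$, it follows that
$$\Delta\ge\frac w2+\frac{\beta\lambda}{L}(E+V).\tag{5}$$
In particular, $w\le2L^2$ and $E+V\le L^3/(\beta\lambda)$.

*Step 2: half of the copies are undisturbed.* A *regular pair* is a hole together with a non-stray item that is its only content. Such an item comes from a closed source of the same level as the hole. A *defect* is a hole, or a tiny item from a closed source, that belongs to no regular pair.

A defective hole is empty or contains a stray item. A defective item is stray, or is the only non-stray item in a hole that also contains a stray item. All holes and tiny items are larger than $\sigma_L$. Hence the number of defects is at most
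$$\frac{w+3(E+V)}{\sigma_L}\le\frac W2 .$$
So on every level, at least $W/2$ copies have no defect at any of their positions.

*Step 3: undisturbed copies waste space.* Fix a level $\ell$. For $0\le g\le Q$, let $G(g)\ge0$ be the number of regular pairs of this level whose item has position at most $g$ and whose hole has position greater than $g$. The free space in the regular pairs of the level is exactly
$$\frac{\sigma_\ell}{Q+1}\sum_{g=0}^QG(g).\tag{6}$$
An item never has a higher position than its hole. Therefore $G(g)-G(g-1)$ is the number of regularly paired items at position $g$ minus the number of regularly paired holes there.

Take a copy $k$ without defects. Let $x_v=1$ if its source for $v$ is closed, and $x_v=0$ otherwise. At both positions of equation $p$, the above difference is $t_\ell$ times the error of that equation. Thus, for $0\le p\le R$,
$$G(kR+p)=G(kR)+t_\ell P_x(p),\qquad G(Q-kR-p)=G(Q-kR)-t_\ell P_x(p).$$
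Since $G\ge0$, we get $G(kR)\ge-t_\ell\min P_x$ and $G(Q-kR)\ge t_\ell\max P_x$. Lemma 1(c) now gives, for every $p$,
$$G(kR+p)+G(Q-kR-p)=G(kR)+G(Q-kR)\ge t_\ell D.$$

Sum this over $0\le p<R$ and over $W/2$ copies without defects. No argument of $G$ occurs twice, so (6) is at least
$$\frac{\sigma_\ell}{Q+1}\cdot\frac Q4\cdot t_\ell D\ge\frac{\lambda D}{288}.$$
Summing over the levels gives $w\ge\lambda LD/288$. By (5), $\Delta\ge\lambda L^2/36864$, as claimed.

*Size of the instance.* For fixed $\beta$, the numbers $W$, $N$, $R$, $t_L$ and $1/f$ are all $2^{O(L)}$. The same holds for $n$ and for a common denominator of the sizes. Hence the gap between the two cases is $\Omega(\log^2n)$. With $L=\max\{1,\lceil\log\nu\rceil\}$, the reduction runs in polynomial time. □

### 3.3 A matching algorithm

We now allow arbitrary migration costs. The algorithm adapts the grouping and iterated rounding of Karmarkar and Karp [9]. A bound of the same order for bin packing with rejection is due to Rothvoß [14]. The additional issue here is that each original bin has its own costs and can be used only once.

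Costs above $m+1$ may be lowered to $m+1$, since no solution of cost at most $m$ moves such an item. Let $B_0=\emptyset$ represent the spare bins. A *configuration* is a pair $(j,C)$ with $0\le j\le m$, $\emptyset\ne C\subseteq I$ and $s(C)\le1$. Let $n_s(C)$ be the number of items of size $s$ in $C$. The configuration LP minimizes
$$\operatorname{cost}(y)=c(I)+\sum_{j,C}y_{j,C}\big(1-c(C\cap B_j)\big)$$
over $y\ge0$, subject to
$$\sum_{j,C}n_s(C)\,y_{j,C}\ge n_s(I)\quad\text{for each size }s,\qquad\quad\sum_Cy_{j,C}\le1\quad\text{for each }j\ge1.$$
Its value is at most $OPT$. The last constraints imply $\sum y_{j,C}\le\operatorname{cost}(y)$.

**Lemma 3** *A feasible $y$ with $\operatorname{cost}(y)\le OPT+2$ can be found in polynomial time.*

PROOF: The dual has a variable $\pi_s\ge0$ for each size and variables $z_1,\dots,z_m\ge0$. Put $z_0=0$ and $\pi(C)=\sum_{i\in C}\pi_{s_i}$. The dual constraints are $\pi(C)+c(C\cap B_j)\le1+z_j$. We impose those for the configurations $(0,\{i\})$ explicitly, so that $\pi_s\le1$.

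For each $v=1,\dots,m+1$, add the constraint $c(I)+\pi(I)-\sum_jz_j\ge v$ and run the ellipsoid method [6]. For each $j$, separation is a knapsack problem with item profits at most $m+2$. The knapsack FPTAS [8] solves it within an additive $1/(2m)$ in polynomial time.

Suppose that no violated constraint is found at some point. Then every constraint holds there up to $1/(2m)$. Summing the constraints for the bins of an optimal packing gives $v\le OPT+1/2$.

Hence, for $v=\lfloor OPT+3/2\rfloor$, the method produces polynomially many constraints that are jointly infeasible. By duality, the LP restricted to the corresponding configurations has value below $v$. We solve the restricted LPs obtained for the different $v$ and keep the best solution. □

**Lemma 4** *Let $y\in[0,1]^k$ satisfy constraints on pairwise disjoint sets of coordinates, each requiring a sum of at most 1 or exactly 1. Let a linear cost and $g$ linear forms be given. In polynomial time one can find $y'\in[0,1]^k$ that satisfies the constraints, costs no more than $y$, agrees with $y$ on the $g$ forms and on the integral coordinates of $y$, and has at most $2g$ fractional coordinates.*

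PROOF: Take a cheapest vertex of the polytope defined by the constraints and the required agreements. Let it have $F$ fractional coordinates. A tight sum constraint that contains one of them contains at least two. So at most $F/2$ tight sum constraints involve them, and since the point is a vertex, $F\le g+F/2$. □

**Theorem 5** *For arbitrary non-negative migration costs, a solution of cost at most $OPT+O(\log^2(OPT+2))$ can be found in deterministic polynomial time.*

PROOF: By Lemma 3, it suffices to round a feasible $y$ with loss $O(T^2)$, where $M=\max\{2,\sum y_{j,C}\}$ and $T=\lceil\log M\rceil$. Split any variable $y_{0,C}>1$ into copies of value at most 1.

For $0\le h<T$, the sizes in $(2^{-h-1},2^{-h}]$ form *class* $h$. Items of size at most $2^{-T}$ are *small*. Every other item of a configuration is regarded as a *slot* of the same size. The *weight* of a slot is the value of its configuration.

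We perform $T$ rounds. At the start of a round, let there be $F$ fractional variables, with sum $\mu\le\min\{F,M\}$. Sort their slots by size. Cut each class $h$ into consecutive groups of weight in $[8\cdot2^h,\,8\cdot2^h+1)$, except that the last group may be lighter. A full group has weighted size more than 4, so there are at most $\mu/4+T$ groups.

Apply Lemma 4, preserving the weight of each group, the sum of all variables, and the weighted size of the small items. At most $\mu/2+2T+4$ fractional variables remain. After $T$ rounds, their number is at most $M/2^T+4T+8\le4T+9$.

Let $\tau$ be a size in class $h$. In each round, the fractional slots of size at least $\tau$ consist of whole groups and part of at most one group of class $h$. So their weight drops by at most $9\cdot2^h$ per round. To compensate, we add for each class $h$ another $9T$ spare bins, each with $2^h$ slots of size $2^{-h}$.

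Now select every configuration of positive value once. For each $j\ge1$, a selected $(j,C)$ with the largest $c(C\cap B_j)$ is assigned to bin $j$, which keeps the items of $C\cap B_j$. All other selected configurations get spare bins. Because $\sum_Cy_{j,C}\le1$, the kept items save at least as much migration cost as the LP solution does.

For every $\tau>2^{-T}$, there are at least as many slots of size at least $\tau$ as there are such items. This remains true after deleting the kept items together with their slots. So the other non-small items can be matched to slots in sorted order.

The room that the selected configurations reserve for small items is at least the total size of those items. The kept ones occupy their own room, and we insert the rest into the remaining room by first fit. If some item is left over, every configuration has less than $2^{-T}$ of this room unused. The leftover items then have total size at most $(M+4T+9)2^{-T}<8$, and fit into $O(1)$ spare bins.

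Altogether, the cost exceeds that of the original $y$ by at most $9T^2+4T+O(1)$. □

In particular, both models admit asymptotic approximation ratio 1. The same two arguments also separate the second model from bin packing without any complexity assumption.

**Theorem 6** *For every fixed $\beta>0$, the largest additive integrality gap of the configuration LP on instances of the second model with at most $n$ items is $\Theta(\log^2n)$.*

PROOF: For the upper bound, apply the proof of Theorem 5 to an optimal $y$.

For the lower bound, consider the four triples of a four-element universe. They contain no exact cover, but by Lemma 1(b) the system has a solution $x\in[0,1]^N$. For any $L\ge2$, build the instance of Theorem 2. It has $2^{O(L)}$ items and $OPT\ge C^*+\Omega(L^2)$.

For the bin of each big item, give value 1 to a configuration consisting of this item and a tiny item that fills its hole exactly. For each source of variable $v$, give value $1-x_v$ to a configuration consisting of its contents and enough further fillers to fill it.

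A size owned by equation $p$ on level $\ell$ is covered $t_\ell b_p+t_\ell\sum_va_{pv}(1-x_v)=t_\ell\sum_va_{pv}$ times, as required. The sources of each level have total value $N_0$, so the fillers are covered as well, and the cost is $C^*$. □

### 3.4 Constant cost per migration

The construction of Section 3.2 empties bins that contain very many items. In the first model this never pays off, and the error is correspondingly smaller.

**Theorem 7** *Consider the first model with fixed $0<\alpha<1$.*

*(a) A solution of cost at most $OPT+O(\log n)$ can be found by a randomized algorithm in expected polynomial time.*

*(b) If $\alpha\le1/48$, there is a $\gamma>0$ such that finding a solution of cost at most $OPT+\gamma\log n$ is NP-hard.*

PROOF: (a) Let $\kappa=\lfloor1/\alpha\rfloor$ and take $y$ from Lemma 3. If $|B_j\setminus C|>\kappa$, transfer the value of $(j,C)$ to both $(j,B_j)$ and $(0,C)$. If $|B_j|>\kappa$, also raise $y_{j,B_j}$ until $\sum_Cy_{j,C}=1$. These changes preserve feasibility and do not increase the cost. Let $M=\sum y_{j,C}\le n+2$ and $z=\sum_Cy_{0,C}$.

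We describe the use of each bin $j\ge1$ by *options*, whose weights sum to 1.

- The bin may stay in use and release a set $X\subseteq B_j$. This costs $1+\alpha|X|$. Its weight is the sum of $y_{j,C}$ over all $C$ with $B_j\setminus C=X$.
- The bin may be switched off and release $B_j$. This costs $\alpha|B_j|$ and has the remaining weight.

The weighted cost of all options, plus $z$, equals $\operatorname{cost}(y)$. Options of positive weight release at most $\kappa$ items.

The *objects* of an option are its released items and, if the bin stays in use, a *dummy* of size $2+s(B_j\setminus X)$. Let $J$ be the weighted collection of all objects, together with dummies of size 2 and total weight $z$ for the spare bins. Then $J$ has a fractional packing into $M$ bins of capacity 3: for each $(j,C)$, combine its dummy with $C\setminus B_j$. The dummies of $J$ have total weight $M$.

We round the weights of the options. Sort the objects of the fractional options by size. Cut them into consecutive groups of weight in $[4\kappa+4,\,4\kappa+5)$, the last possibly lighter, and apply Lemma 4 to the group weights. If the fractional options have total weight $\mu$, at most $\mu/2+2$ of them remain fractional. Initially $\mu\le m$, so after $O(\log n)$ rounds at most five remain. For the bins still undecided, choose a cheapest option of positive weight. Finally, replace $z$ by $\lceil z\rceil$. In total, the cost rises by at most 1.

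We obtain an integral collection $J'$. For some integer $r=O(\kappa\log n)$ and every $\tau$, the number of objects of size at least $\tau$ in $J'$ differs from their weight in $J$ by at most $r$. In particular, $J'$ has at least $M-r$ dummies.

After removing its $r$ largest objects, $J'$ can be fractionally assigned to objects of $J$ that are at least as large. So its Gilmore–Gomory value for capacity 3 is at most $M+r$. By [7], we can pack $J'$ into $M+r+O(\log n)$ bins of capacity 3.

No two dummies share a bin. The items packed with a dummy fit into the real bin that it represents. Only $O(\log n)$ bins have no dummy, and each of them can be split into $O(1)$ spare bins. This proves (a).

(b) Use the construction of Theorem 2 with a single level, a single copy and no fillers, taking $t_1=1$, $\sigma_1=1/36$ and $Q=2R$. Each of the $N$ sources is full and has 24 items. There are $H=12N$ big items, and the total size is $S=H+N/2$. An exact cover gives a solution that uses $S$ bins and keeps $H+12N$ items. Its cost is $C^*=S+12\alpha N$.

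Suppose that there is no exact cover, and consider a solution of cost $C^*+\Delta$. Define $w$, $u$, open sources and regular pairs as before. Let $E$ now be the *number* of items that left open sources. A bin with a big item keeps at most one item. Hence at most $H+24(N/2+w-u)-E$ items are kept, and
$$\Delta\ge w/2+\alpha(24u+E).$$

A defective hole is empty or contains an item from an open source. So the number of defective holes is $X_1\le36w+E$. The closed sources have at most $H+24u$ items, of which $H-X_1$ are in regular pairs. So the number of defective items is $X_2\le X_1+24u$.

Let $x$ indicate the closed sources. Each regularly paired hole at one of the first $p$ positions contains an item from these positions, which gives $P_x(p)\ge-X_1$. Each regularly paired item at one of the last $p$ positions lies in a hole at these positions, which gives $P_x(p)\le X_2$. By Lemma 1(c),
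$$L/64\le X_1+X_2\le72w+2E+24u\le3\Delta/\alpha .$$
With $L=\max\{1,\lceil\log\nu\rceil\}$, the reduction is polynomial and $n=36N=2^{O(L)}$. Hence $\Delta=\Omega(\log n)$. □

## 4 Summary and future work

Migration costs leave the asymptotic approximation ratio of one-dimensional bin packing at 1. They can, however, change the order of the additive error, and whether they do depends on how a migration is priced. Table 1 compares the results, with those of this paper identified by theorem number.

Table 1: Additive errors with and without migration costs, for fixed $\alpha$ and $\beta$

| Migration cost | Ratio in [10] | Positive result | Negative result |
|---|---|---|---|
| None | – | $O(\log OPT)$, randomized [7] | NP-hardness $\Omega(\log^*OPT)$ [1]; LP gap $\Omega(\sqrt{\log n/\log\log n})$ [13] |
| $\alpha$ per item, $0<\alpha<1$ | $1/\alpha$ | $O(\log n)$, randomized (Theorem 7) | NP-hardness $\Omega(\log n)$ if $\alpha\le1/48$ (Theorem 7) |
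| $\beta s$ for size $s$, $\beta>0$ | $1+\beta+\varepsilon$ | $O(\log^2OPT)$ (Theorem 5) | NP-hardness and LP gap $\Omega(\log^2n)$ (Theorems 2, 6) |
| Arbitrary | – | $O(\log^2OPT)$ (Theorem 5) | As in the previous row |

Two questions remain. First, our lower bound for the first model does not cover $1/48<\alpha<1$. As $\alpha$ approaches 1, a bin can profitably release only one item, so a different representation of the variables seems to be needed. Second, the constant in Theorem 2 decreases as $\beta$ grows, whereas the constant in Theorem 5 does not depend on $\beta$. It would be interesting to find the right joint dependence on $n$ and $\beta$.
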